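# Glass-like transition described by a universal limit law for stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grela and Khoruzhenko found the annealed distribution of the instability index in an $N$-dimensional random landscape near its glass-like transition, and left the quenched distribution open. We determine its limit throughout the window $m=1+\delta N^{-1/3}$, $\delta\in\mathbb R$, where $m$ is the relative strength of the parabolic confinement. The random part is a smooth isotropic Gaussian field whose covariance function is valid in all dimensions. We prove that the indices of all stationary points, together with their energies above the ground state, converge in distribution to a finite point process. In a suitable unit of energy this process depends only on $\delta$, and we construct it from the Airy$_1$ point process. In the toppling region $m=1+\delta'N^{-1/2}$, where the annealed index grows like $N^{1/4}$, the quenched index stays of order one and its limit law does not depend on $\delta'$.

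## 1. Introduction

The stationary points of a high-dimensional random function give a first description of how hard it is to minimize. A standard example is a Gaussian field in a parabolic well. As the well flattens, the mean number of stationary points changes from one to exponentially many [1]. Mean counts are known in detail, both away from this transition [2, 3] and close to it [4, 5].

Grela and Khoruzhenko [6] resolved the transition by instability index. Working with ratios of mean counts, they found a hierarchy region of width $N^{-1/3}$, in which the index is finite. They also found a toppling region of width $N^{-1/2}$, in which the index is of order $N^{1/4}$ and minima cease to be the most numerous points. The quantity of direct interest, proposed in [7], is the mean of the ratio. Whether it resembles the ratio of the means was left open in [6].

Several results concern typical samples. Mean counts are typical for low-lying stationary points of pure spherical spin glasses [8]. For the quadratic spherical model in a critically weak field, the ground-state energy has a limit law expressed through the spectral edge [9, 10]. For the present model, the closest work we know is that of Lacroix-A-Chez-Toine, Le Doussal and Ros [11]. Their replica calculation gives a quenched complexity below the annealed one, vanishing cubically at the transition. It concerns exponential growth rates, and they list the probability of a finite index as a further question.

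Here we prove a limit theorem for the counts themselves, on both sides of the transition. It gives the quenched counterpart of the hierarchy and toppling results of [6] and covers the whole window of width $N^{-1/3}$.

## 2. Main results

The landscape is
$$E(x)=\frac\mu2|x|^2+V(x),\qquad \langle V(x)V(x')\rangle=Nf\Big(\frac{|x-x'|^2}{2N}\Big),\qquad x\in\mathbb R^N,\tag{1}$$
with $V$ centred and Gaussian. We assume that
$$f(t)=\int_{(0,\infty)}e^{-\gamma t}\,\nu(d\gamma),\tag{2}$$
where the positive measure $\nu\neq0$ is independent of $N$ and has finite moments of all orders. By Schoenberg's theorem these are, up to an additive constant, the smooth non-constant covariance functions valid in every dimension. Set
$$m=\frac{\mu}{\sqrt{f''(0)}},\qquad \varkappa=\frac{|f'''(0)|}{f''(0)^{3/2}}.$$

### 2.1. Quenched populations of stationary points

The instability index $k(x)$ of a stationary point is the number of negative eigenvalues of its Hessian. Let $\mathcal N_k$ count the points of index $k$, and let $\mathcal N_{\rm eq}=\sum_k\mathcal N_k$. The annealed and quenched probabilities are
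$$p_k=\frac{\langle\mathcal N_k\rangle}{\langle\mathcal N_{\rm eq}\rangle},\qquad q_k=\Big\langle\frac{\mathcal N_k}{\mathcal N_{\rm eq}}\Big\rangle.$$
Let $\Xi_N$ be the point process on $\{0,1,\dots\}\times[0,\infty)$ with one atom at $\big(k(x),\,\varkappa(E(x)-\min E)\big)$ for each stationary point $x$.

**Theorem 1.** *For each $\delta\in\mathbb R$ there is an almost surely finite point process $\Xi_\delta$ with the following property. If $f$ satisfies (2) and $N^{1/3}(m-1)\to\delta$, then $\Xi_N\to\Xi_\delta$ in distribution, for the weak topology on finite measures. The law of $\Xi_\delta$ does not depend on $f$.*

In particular $(\mathcal N_{\rm eq},\mathcal N_0,\mathcal N_1,\dots)$ converges in distribution to the corresponding counts $(\mathsf N,\mathsf N_0,\mathsf N_1,\dots)$ of $\Xi_\delta$.

### 2.2. The index distribution across the transition

Let $\lambda_0>\lambda_1>\cdots$ be the Airy$_1$ point process, the edge limit of the Gaussian Orthogonal Ensemble (GOE). Let $F_k$ be the distribution function of $\lambda_k$.

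**Corollary 2.** *Under the assumptions of Theorem 1,*
$$\sum_k|q_k-q_k(\delta)|\to0,\qquad q_k(\delta):=\langle\mathsf N_k/\mathsf N\rangle.$$
*Each $q_k(\delta)$ is positive and continuous in $\delta$. Moreover*
$$\langle\mathsf N_k\rangle=\lim_{N\to\infty}\langle\mathcal N_k\rangle=2e^{-\delta^3/3}\int e^{\delta\lambda}\,dF_k(\lambda),\tag{3}$$
*and $\langle\mathsf N\rangle<\infty$ exactly when $\delta>0$. For $\delta\le0$ the total variation distance between $(p_k)$ and $(q_k)$ tends to one.*

This describes three regions.

a) *Hierarchy region*, $\delta>0$. The annealed probabilities of [6] are $\langle\mathsf N_k\rangle/\langle\mathsf N\rangle$. They vanish as $\delta\downarrow0$, whereas the quenched probabilities tend to the positive numbers $q_k(0)$.

b) *Toppling region*, $m=1+\delta'N^{-1/2}$. The whole region corresponds to $\delta=0$. The growth of the annealed index, and its dependence on $\delta'$, come from samples of vanishing probability.

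c) *Onset of complexity*, $\delta<0$. The mean number of stationary points diverges with $N$, but the number itself has a finite limit in distribution.

### 2.3. Construction of the universal limit

We describe $\Xi_\delta$ through barcodes. The barcode $\mathcal B(F)$ of a Morse function lists, for each degree $j$, the intervals of levels $e$ over which classes in the $j$-th homology of $\{F\le e\}$ persist. We use $\mathbb Z_2$ coefficients. When the stationary values are distinct, a point of index $k$ either starts a bar of degree $k$ or ends one of degree $k-1$. The barcode then determines all indices and energies.

The bottleneck distance $d_B$ is the least $r$ for which bars of equal degree can be matched so that endpoints move by at most $r$, bars of length at most $2r$ being allowed to stay unmatched. Truncation at level $M$ replaces each finite endpoint $e$ by $\min(e,M)$. Let $d_M$ be the bottleneck distance between truncations, and put $d=\sum_{M\ge1}2^{-M}\min(1,d_M)$. Let $\mathbb B$ be the completion of the finite barcodes under $d$. Write $\bar{\mathcal B}(F)=\mathcal B(F-\min F)$.

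**Theorem 3.** *Fix $\delta\in\mathbb R$. For $T\ge1$ let $(\lambda_i)$ have the Airy$_1$ law reweighted by $e^{(\delta+T/2)\lambda_0}$. Let $G_T$ be an independent centred Gaussian field with covariance $T^3e^{-|u-u'|^2/2T}$, and set*
$$H_{T,K}(u)=\frac12\sum_{i=1}^K(\lambda_0-\lambda_i)u_i^2+G_T(u),\qquad u\in\mathbb R^K.$$
*As $K\to\infty$ and then $T\to\infty$, $\bar{\mathcal B}(H_{T,K})$ converges in distribution in $\mathbb B$. The limit is almost surely a finite barcode with distinct endpoints. Its finite endpoints, labelled by index, form $\Xi_\delta$.*

## 3. Methods

For $\delta\le0$ the limit has infinite mean, so its law cannot be found from moments. We proceed in three steps.

**Tightness (Appendix B).** We compare $E$ with slightly more confined landscapes built from the same field. A two-point Kac–Rice bound, sharp in its power of $N$, excludes the stationary points that dominate the mean. It also shows that the remaining stationary values are well separated. It is therefore enough to prove convergence of barcodes.

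**Universality (Appendix C.1–C.2).** Along a smooth family of functions, the barcode moves no faster than the stationary values do. The Kac–Rice formula bounds this speed. We deform $V$ into the sum of a random quadratic form and a short-range field, keeping its second and third derivatives fixed at a local minimum. A term that could make the speed of order $N^{1/3}$ cancels exactly.

**Convergence (Appendix C.3–C.4).** In the deformed model, $N$ enters only through the eigenvalues of the quadratic form. The same speed bound shows that the barcode depends continuously on their reciprocals, uniformly in the dimension.

We borrow the reduction of one-point counts to the GOE from [1, 4, 6, 12], and the formula for anisotropic wells from [13]. Barcode stability is from [14], and the idea of following barcodes along a homotopy is from [15].

## 4. Conclusions

Near the glass-like transition, the stationary points of a typical landscape (1) form a finite random configuration with a universal law. This law varies on the scale $N^{-1/3}$ and is continuous through the threshold. The annealed toppling occurs at the point where its mean size becomes infinite.

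We have not found a closed formula for $q_k(\delta)$, nor shown for which $\delta$ it decreases in $k$. Matching with the replica results of [11] suggests that $\log\mathsf N$ and the typical index both grow like $|\delta|^3$ as $\delta\to-\infty$. This would be a quenched form of toppling, and it remains a conjecture. The fixed-energy and spherical models of [6] are not treated here.

## Appendix A. Single stationary points and barcodes

### A.1. Notation and the Kac–Rice formula

After rescaling $x$ and $E$ we may assume $f''(0)=-f'''(0)=1$, so that $\mu=m$ and $\varkappa=1$. Put
$$\epsilon=N^{-1/3},\qquad t=\frac{|x|^2}{2N},\qquad s=\frac t\epsilon,\qquad h=-f'(0).$$
We write $\mathbb E$ for expectation and always take $N$ large. Constants $C$ may depend on $f$, on $\delta$ and on parameters declared fixed. The ensemble ${\rm GOE}_n(\vartheta)$ has size $n$ and off-diagonal variance $\vartheta$. Let $\Omega=\zeta I+W$, with independent $\zeta\sim N(0,1/N)$ and $W\sim{\rm GOE}_N(1/N)$.

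Consider the sum of a field as in (1)–(2), with covariance function $f_*$, and an independent form $\frac12\sqrt{\kappa}\,x^{\sf T}\Omega x$. Its *profile* is $c=f_*''+\kappa$. We call the field *admissible* if $c(0)=-c'(0)=1$. Covariances of linear functionals that annihilate affine functions are then computed from (1), using any $f$ with $f''=c$.

Put $a(t)=t^{-1}\int_0^tc$. As $c$ is the Laplace transform of a probability measure of mean one,
$$e^{-t}\le c\le a\le1,\qquad |c'|\le1,\qquad a\ge(1+t)^{-1}.$$
For the original field we also have $a\le h/t$ and $1-a\ge\min(t,1)/C$.

Extend each field to $\mathbb R^n$ for all $n\ge N$, keeping its covariance kernel, and define the $L^2$ limit $\xi(x)=\lim_n n^{-1}\sum_{j\le n}\partial_j^2V(x)$. On $\mathbb R^N$ the pair $(\xi(x),\nabla^2V(x))$ has the law of $(\zeta,\Omega)$. To a stationary point $x$ of $E_\mu=\mu|x|^2/2+V$ we attach the mark
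$$\sigma=\epsilon^{-2}\big(\xi(x)-1/\mu\big).$$

For stationary $V$ and $\Phi\ge0$,
$$\mathbb E\sum_{\nabla E_\mu(x)=0}\Phi(V(x+\cdot))=\mathbb Q_\mu[\Phi]:=\mu^{-N}\,\mathbb E\big[|\det(\mu+\nabla^2V(0))|\,\Phi(V)\big].\tag{A.1}$$
Indeed, by stationarity the mean of the sum over $\nabla E_\mu(x)=z$ does not depend on $z$. Integrate it against a probability density in $z$ and use the area formula. The same argument applies with $\mu$ replaced by a positive matrix $A$ and $\mu^N$ by $\det A$.

Seen from a stationary point, $E$ becomes
$$H(x)=m|x|^2/2+V(x)-V(0)-x\cdot\nabla V(0).$$
Each landscape used below is almost surely Morse [16, Proposition 6.5]. A field (1)–(2) in a positive quadratic well has finitely many stationary points, since $\nabla V=o(|x|)$, and a unique global minimizer [17, Lemma 2.6].

### A.2. Relation to the GOE edge

Let $2+\epsilon^2\lambda^N_0>\dots>2+\epsilon^2\lambda^N_N$ be the eigenvalues of ${\rm GOE}_{N+1}(1/N)$. For $\mu=1+\hat\delta\epsilon$ put $\lambda=\epsilon^{-2}(\mu+\xi(0)-2)=\sigma+\hat\delta^2/\mu$. Absorbing the determinant into the Vandermonde factor, as in [6, Appendix A], gives
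$$\mathbb Q_\mu\big[\phi(\lambda,\ \epsilon^{-2}{\rm spec}\,\nabla^2E_\mu(0))\big]=Z_N\,\mathbb E\sum_{k=0}^Ne^{\hat\delta\lambda_k^N-\epsilon(\lambda_k^N)^2/4}\,\phi\big(\lambda^N_k,\{\lambda^N_k-\lambda^N_i\}_{i\ne k}\big).\tag{A.2}$$
The $k$-th term corresponds to index $k$. By Stirling's formula, $Z_N\to2e^{-\hat\delta^3/3}$ locally uniformly in $\hat\delta$.

The $\lambda_k^N$ converge jointly in distribution to the almost surely distinct $\lambda_k$ [18]. With $n(S)=\#\{k:\lambda_k^N>-S\}$ and $S\ge1$, we also have
$$\mathbb E\,n(S)^2\le CS^3,\qquad \mathbb P(|\lambda_k^N|>S)\le C_ke^{-S^{3/2}/C}.\tag{A.3}$$
The upper tail is [19, Theorem 1 and (1.4)], which by symmetry also gives the lower tail for $S>6N^{2/3}$.

For the rest of (A.3), let $n_2(S)$ be the corresponding count for the unitary ensemble of size $N$. It is a sum of independent Bernoulli variables [20], and its mean is within $O(1)$ of the semicircle value [21]. Every second point of the union of independent ${\rm GOE}_{N+1}$ and ${\rm GOE}_N$ spectra forms that ensemble [22]. Hence $n\le2n_2+1$. By interlacing, also $\mathbb P(n\le k)^2\le\mathbb P(n_2\le k)\le e^{k-\mathbb En_2/2}$. These give (A.3).

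**Lemma A1.** *If $\mu=1+\omega\epsilon$ with $2\le\omega\le1/\epsilon$, then $\mathbb Q_\mu(|\sigma|>\omega)\le Ce^{-\sqrt\omega}$.*

*Proof.* For symmetric $B$, real $r$ and an independent $g\sim N(0,1/N)$, the duality [23, Proposition 7] for one determinant gives
$$\mathbb E\det(B+r\Omega)=\mathbb E\det(B+r(\zeta+ig))=\det B.$$
By Jensen's inequality, the total mass $\mathbb Q_\mu[1]=\mathbb E|\det(I+\Omega/\mu)|$ therefore decreases in $\mu$. By (A.2)–(A.3) it is bounded for $\mu\ge1+\epsilon$.

For $r=\pm\epsilon/\sqrt\omega$, shifting $\xi(0)$ by $r$ gives
$$\mathbb Q_\mu[e^{\pm\sigma/\sqrt\omega}]=\mathbb Q_{\mu+r}[1]\,e^{N[\log(1+r/\mu)-r/\mu+r^2/2]}\le C.$$
Apply Markov's inequality. ∎

### A.3. Determinants

Let $W\sim{\rm GOE}_n(\vartheta)$, let $B$ be symmetric, and put $P(z)=\det(B+z)$. For independent $g,g'\sim N(0,\vartheta)$, the same duality for two determinants reads
$$\mathbb E\det(B+W)^2=(12\vartheta^2)^{-1}\,\mathbb E[(g-g')^4P(ig)P(ig')].$$
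Shifting both contours by $i\kappa$, $\kappa\in\mathbb R$, gives
$$\mathbb E\det(B+W)^2\le Ce^{\kappa^2/\vartheta}\;\mathbb E|P(ig-\kappa)|\;\mathbb E\big[\vartheta^{-2}g^4|P(ig-\kappa)|\big].\tag{A.4}$$

Now let $W\sim{\rm GOE}_{N-1}(1/N)$ and $\Delta=\det(z+W)$, and let $\Delta'$ be a principal minor of order $N-2$. For $z\in\mathbb R$ and $r\ge1+\epsilon$,
$$\|\Delta\|_2+(r-1)^{-1}\|\Delta-\Delta'\|_2\le C\sqrt N\,r^Ne^{N(z-r)^2/2}.\tag{A.5}$$
To see this, take $\kappa=z-r$ in (A.4), with $B=zI$ or $B={\rm diag}(z-1,z,\dots,z)$, and use $|r+ig|\le re^{g^2/2r^2}$. The weight $e^{Ng^2/2r^2}$ turns the law of $g$ into a Gaussian measure of mass at most $\epsilon^{-1/2}$ and variance at most $\epsilon^2$.

### A.4. Speed of a barcode

Write $d_B(F,F')$ for the distance between the barcodes. The stability theorem [14] gives $d_B(F,F')\le\|F-F'\|_\infty$. The infinite bar gives $|\min F-\min F'|\le d_B(F,F')$. Truncation does not increase $d_B$, and it turns $\mathcal B(F)$ into the barcode of $\min(F,M)$.

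**Lemma A2.** *Let $F_\theta$, $0\le\theta\le1$, be a smooth family on $\mathbb R^n$ or on an open ball. Suppose it tends to $+\infty$ at the boundary uniformly in $\theta$, and has all its stationary points in one compact set. If $F_\theta$ is Morse for $\theta=0,1$ and for almost every $\theta$, then*
$$d_B(F_0,F_1)\le\int_0^1\max_{\nabla F_\theta(x)=0}|\partial_\theta F_\theta(x)|\,d\theta.$$

*Proof.* Truncate above all stationary values. Stability then gives $d_B(F_\theta,F_{\theta'})=O(|\theta-\theta'|)$.

Fix $\theta$ with $F_\theta$ Morse, and let $\theta'\to\theta$. The stationary points persist, and their values move by $(\theta'-\theta)(\partial_\theta F_\theta(x)+o(1))$. An optimal matching has cost tending to zero. It can therefore pair an endpoint for $F_{\theta'}$ only with the stationary value from which that endpoint came. It can leave a bar unmatched only if both ends came from the same value.

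Its cost is thus at most $(\max|\partial_\theta F_\theta(x)|+o(1))|\theta'-\theta|$. Now integrate the derivative of the Lipschitz function $\theta\mapsto d_B(F_0,F_\theta)$. ∎

## Appendix B. Pairs of stationary points

### B.1. The two-point bound

A *wall* is a smooth function $\psi$ on an interval $[0,R)$ which vanishes on $[0,1]$, has $\psi,\psi'\to+\infty$ at $R$, and satisfies
$$\psi'\ge-C_0,\qquad|\psi''|\le C_0(1+|\psi'|)^2.$$
For example, it may equal $1/(R-s)$ near $R$.

Let $\mu_0,\mu_1\in[1-C_0\epsilon,2]$ and $l_i=1/\mu_i$. Let $\omega\ge1$ satisfy $|\mu_i-1|\le\omega\epsilon$. Under $\mathbb Q_{\mu_0}$ we count the stationary points $x\ne0$ of
$$F(x)=\frac{\mu_1}2|x|^2+V(x)-V(0)-\frac{\mu_1}{\mu_0}\,x\cdot\nabla V(0)+\psi(s)$$
in two cases.

- **Case I.** $V$ is the original field, $\psi=0$, $\mu_1=m$, and either $\mu_0=m$ or $|l_0-l_1|\ge\epsilon$. By (A.1) we are counting stationary points of $E$ seen from a stationary point of $E_{\mu_0}$.
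- **Case II.** $\mu_0=\mu_1=m$ and $s<R$. The field is admissible with $1-c\ge t/2$ on this range, and $\psi$ is a wall or zero. Here $F=H+\psi$.

Put $\xi_0=\xi(0)$, $\xi_1=\xi(x)$ and $e_i=\xi_i-l_i=\epsilon^2\sigma_i$. Define
$$y=l_0l_1a+\frac{h(l_0-l_1)^2}{2t},\qquad Y=y-1,\qquad \tau=t+\frac{(l_0-l_1)^2}t,$$
$$\Sigma=\begin{pmatrix}1&c&l_1c\\ c&1&l_0c\\ l_1c&l_0c&y+2l_0l_1c\end{pmatrix},\qquad Q(z)=\tfrac12z^{\sf T}\Sigma^{-1}z,$$
$$\Lambda=1+\omega+\tau/\epsilon+|\sigma_0|+|\sigma_1|+|\sigma_1-\sigma_0|/\sqrt s+|\psi'(s)|.$$

Each point may carry a weight $\chi(s,\Theta(x))\ge0$. Here $\Theta$ is a scalar field, jointly Gaussian with $V$ and jointly rotation invariant in all dimensions. Let $\|\chi\|$ be the $L^2$ norm of the weight conditional on $\xi_0,\xi_1$ and $\nabla F(x)=0$.

**Lemma B1.** *Fix $D\ge C_0+2$. The mean weighted count has density in $(s,\sigma_0,\sigma_1)$ at most*
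$$Cs^{-1/2}\Lambda^C\,\|\chi\|\,e^{N\mathcal E+\mathcal R},\tag{B.1}$$
*where, with $\varphi=l_1\epsilon^2\psi'(s)$,*
$$\mathcal E=\tfrac12(Y-\log y)-Q(e_0,e_1,Y-\varphi),$$
$$\mathcal R=-\tfrac D2(\psi')_++C(\omega+|\sigma_0|+|\sigma_1|)+\epsilon(\sigma_0^2+\sigma_1^2).$$
*The constant depends only on $f$, $C_0$ and $D$.*

*Proof.* **The Gaussian density.** Take $x$ on the first axis. Put $U=l_1\nabla V(x)-l_0\nabla V(0)$ and $\eta=U_1/|x|$. Then $\nabla F(x)=0$ means $\eta=-1-\varphi$ and $U_j=0$ for $j\ge2$.

Differentiating the covariance shows that the $U_j/|x|$, $j\ge2$, are independent with variance $y/N$. It also shows that $(\xi_0,\xi_1,\eta)$ has covariance $\Sigma/N$. Let $A_0=\mu_0+\nabla^2V(0)$ and $A_1=\nabla^2F(x)$. Apply the Kac–Rice formula [16, Theorem 6.4] and integrate over the direction of $x$. The density in $(t,\xi_0,\xi_1)$ is at most
$$\frac{C\,e^{N/2}N^{3/2}\,e^{-NQ(\xi_0,\xi_1,-1-\varphi)}}{(\mu_0\mu_1)^N\,t\,y^{(N-1)/2}\sqrt{\det\Sigma}}\;\mathbb E\big[|\det A_0\det A_1|\,\chi\ \big|\ \xi_0,\xi_1,\nabla F(x)=0\big].\tag{B.2}$$

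Since $\Sigma(l_0,l_1,-1)^{\sf T}=(l_0,l_1,-y)^{\sf T}$,
$$Q(\xi_0,\xi_1,-1-\varphi)=Q(e_0,e_1,Y-\varphi)+\sum_i\big(l_ie_i+\tfrac12l_i^2\big)+1+\varphi-\tfrac y2.\tag{B.3}$$

The regression of $\eta$ on $\xi_0,\xi_1$ is $k_+(\xi_0+\xi_1)+k_-(\xi_0-\xi_1)$, with residual variance $v/N$, where
$$k_\pm=\frac{c(l_1\pm l_0)}{2(1\pm c)},\qquad v=y+\frac{2l_0l_1c}{1+c}-\frac{c^2(l_0-l_1)^2}{1-c^2}.$$
For the original field this formula with $l_0=0$, $l_1=1$ is still a variance, so $c^2/(1-c^2)\le h/2t$. In both cases, therefore, $v\ge l_0l_1a\ge1/(C\Lambda)$. Also $\det\Sigma=(1-c^2)v$ and $k_-^2(1-c)\le C\tau$.

**The first rows of the Hessians.** Write
$$A_i=\begin{pmatrix}\alpha_i&\beta_i^{\sf T}\\ \beta_i&z_i+W_i\end{pmatrix},\qquad z_0=\mu_0+\xi_0,\quad z_1=\mu_1(1+\varphi)+\xi_1.$$
Invariance under rotations about the first axis makes three families independent: the scalars, including $\Theta(x)$; the transverse vectors; and the pair $(W_0,W_1)$. Each $W_i$ is ${\rm GOE}_{N-1}(1/N)$.

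Given $U_j=0$ for $j\ge2$, the entries of $\beta_i$ are independent and centred, with variance $\gamma_i/N$, where $\gamma_i=1-l_{1-i}^2c^2/y$. We have $0\le\gamma_i\le C\tau$, because $1-c$, $|l_0-l_1|$ and $|y-l_0l_1|$ are $O(\tau)$.

Let $X_0=\partial_1^2V(0)-\mu_0\eta$ and $X_1=\partial_1^2V(x)-\mu_1\eta$. Under the conditioning,
$$\alpha_0=X_0-\mu_0\varphi,\qquad \alpha_1=X_1+2s\epsilon^2\psi''.$$
The variable $\partial_1^2V(0)$ has variance $3/N$. Its covariances with $(\xi_0,\xi_1,\eta)$ are $N^{-1}(1,\ c+2tc',\ l_1(3c+2tc'))$. Hence the variance of $X_0$, and its covariances with these three variables, are $O(\tau/N)$.

Its conditional mean at $(\xi_0,\xi_1,\eta)=(l_0,l_1,-y)$ is
$$l_0-2l_1c+\mu_0y=l_0\gamma_0+\mu_0(y-l_0l_1c)^2/y=\gamma_0+O(\tau\epsilon\Lambda).$$
We move to the actual conditioning by regressing first on $\xi_0,\xi_1$ and then on the residual of $\eta$. By Cauchy–Schwarz, the first step changes the mean by $O(\Lambda\sqrt{\tau/N})$. The residual of $\eta$ has covariance $O(\tau/N)$ with $X_0$, and its value changes by
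$$Y-\varphi-k_+(e_0+e_1)-k_-(e_0-e_1)=O(\epsilon\Lambda^2).\tag{B.4}$$
So the second step contributes $O(\tau\epsilon\Lambda^3)$.

The same holds for $X_1$. The wall terms vanish for $s\le1$. In conditional norms we obtain
$$\big\|\alpha_i-|\beta_i|^2\big\|_4+\epsilon\big\||\beta_i|^2\big\|_4\le C\Lambda^C\sqrt{\tau/N}.\tag{B.5}$$

**The determinants.** Let $\Delta_i=\det(z_i+W_i)$, and let $\Delta_i'$ be the determinant of the compression to $\beta_i^\perp$. Then
$$\det A_i=(\alpha_i-|\beta_i|^2)\Delta_i+|\beta_i|^2(\Delta_i-\Delta_i').$$
Use Cauchy–Schwarz in $(W_0,W_1)$, then (A.5) with $r_i=z_i-\xi_i+D\epsilon$, then Hölder's inequality with (B.5). Since $\epsilon\le r_i-1\le C\epsilon\Lambda$, the expectation in (B.2) is at most
$$C\Lambda^C\tau\,\|\chi\|\prod_ir_i^Ne^{N(\xi_i-D\epsilon)^2/2}.$$

With $\varphi_0=0$ and $\varphi_1=\varphi$, concavity of the logarithm gives
$$\log\frac{r_i}{\mu_i}+\frac{(\xi_i-D\epsilon)^2}2\le l_ie_i+\frac{l_i^2}2+\frac{\varphi_i}{1+l_iD\epsilon}+\frac{e_i^2}2-D\epsilon e_i+C\omega\epsilon^3.$$
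Together with (B.3) this gives the exponent in (B.1).

The change of variables contributes $\epsilon^5$. The prefactor is then at most $C\Lambda^C(\tau/t)\sqrt{\epsilon/(1-c)}$. Finally $\tau/t\le\Lambda^2$ and $1-c\ge\min(t,1)/C$. ∎

### B.2. Distant points and atypical marks

**Lemma B2.** *There is $\omega_0$ such that the following hold in Case I, for $\omega_0\le\omega\le\epsilon^{-3/4}$ and $w=\omega\epsilon$.*

*(a) If $\mu_0\in\{m,1+w\}$, the mean number of points with $Y\le-w$ and $|\sigma_0|,|\sigma_1|\le3\omega^{3/2}$ is at most $e^{-\omega}$.*

*(b) If $\mu_0=1+w$, the mean number with $Y\ge-w$, $|\sigma_0|\le\omega$ and $\omega^{3/2}\le|\sigma_1|\le3\omega^{3/2}$ is at most $e^{-\omega}$.*

*Proof.* In both parts $\mathcal R\le C\omega^{3/2}+Cw\omega^2$. Also $1/s\le\tau/\epsilon$. For $\mu_0=1+w$ this follows from $|l_0-l_1|\ge\epsilon$, and for $\mu_0=m$ the condition $Y\le-w$ forces $s\ge1$. The prefactor in (B.1) is thus polynomial in $\omega+\tau/\epsilon$. We shall use that $y\le(1+Cw)a$ when $t\ge w$.

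(a) Since $l_0l_1c\le y$ and $l_0l_1\le1+C\epsilon$,
$$N\,{\rm Var}(\eta\mid\xi_0+\xi_1)\le y+\frac{2l_0l_1c}{1+c}\le(1+C\epsilon)\frac{y(3+y)}{1+y}.$$
Keeping only this conditional part of $Q$ gives
$$\mathcal E\le\phi(y)+\frac Cy\big(\epsilon Y^2+\omega^{3/2}\epsilon^2|Y|\big),\qquad \phi(y)=\frac{y-1-\log y}2-\frac{(1-y)^2(1+y)}{2y(3+y)}.$$
Now $\phi(1)=0$, and on $(0,1)$
$$\phi'(y)=\frac{(1-y)^2(3-y)}{2y^2(3+y)^2}\ge\frac{(1-y)^2}{16y^2}.$$
So $\phi(y)\le-|Y|^3/48y$. For large $\omega_0$ it follows that $\mathcal E\le-|Y|^3/96y$.

If $t\ge w$, then $t\le C(1-a)/a\le C|Y|/y$. If $t<w$, then $t\le|Y|$. Moreover $y<1$ gives $\tau\le C(w+t)$. Thus $\tau\le C|Y|/y$, and
$$N\mathcal E\le-\omega^2(\omega+\tau/\epsilon)/C.$$
Integrate (B.1), using $s\le\tau/\epsilon$.

(b) If $t\ge w$ then $1-a\le Cw$. Hence always $t\le Cw$ and $\tau\le C(w+Y_+)$.

Decompose $Q$ by conditioning in the order $\xi_0,\eta,\xi_1$. We have
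$$v_0:=N\,{\rm Var}(\eta\mid\xi_0)=y+l_0^2-(l_0-l_1c)^2\in\big[\tfrac12(y+1),\ y+1-w\big].$$
Given $\xi_0$, the regression coefficient of $\xi_1$ on $\eta$ is $c(l_0-l_1c)/v_0=O(w/v_0)$. The remaining variance is at most $(1-c^2)/N\le Cw/N$. With $\bar Y=Y/(y+1)$ this gives
$$Q\ge\frac{Y^2}{2(y+1)}+\frac w2\bar Y^2-C|e_0\bar Y|+\frac{(|e_1|-C|e_0|-Cw|\bar Y|)_+^2}{Cw}.$$

Next,
$$\tfrac12(Y-\log y)-\frac{Y^2}{2(y+1)}=\bar Y-{\rm artanh}\,\bar Y,$$
which is at most $w\bar Y^2/4$ for $-w\le Y\le0$. Hence
$$N\mathcal E\le-N({\rm artanh}\,\bar Y-\bar Y)_+-\frac{\sigma_1^2}{C\omega}+\frac{C\sigma_0^2}\omega.$$
The first term absorbs any fixed power of $Y_+/\epsilon$. The other two, together with $\mathcal R$, are at most $-\omega^2/C$. Integrate over $s\le C\omega$ and the marks. ∎

### B.3. Nearby points and their energies

Consider Case II with $R$ fixed and $|\sigma_0|\le L$. Here $k_-=0$, $Y=O(\epsilon)$ and $v=2+O(\epsilon)$. With $X=-l_1\psi'-k_+(\sigma_0+\sigma_1)$,
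$$N\mathcal E\le N\Big[\frac{Y-\log y}2-\frac{(Y+\epsilon^2X)^2}{2v}\Big]-\frac{(\sigma_1-\sigma_0)^2}{4s}.\tag{B.6}$$
The first term is at most $C_R(1+|X|)$, with $C_R$ independent of $D$. Taking $D$ large, we get for each fixed power $j$
$$s^{-1/2}\Lambda^je^{N\mathcal E+\mathcal R}\le C_{R,L,j}\;s^{-1/2}e^{-(\sigma_1-\sigma_0)^2/8s}.\tag{B.7}$$
The right side is integrable on $s<R$, $|\sigma_0|\le L$, $\sigma_1\in\mathbb R$.

For the original field, put
$$\Theta=H-\tfrac12x\cdot\nabla H=V(x)-V(0)-\tfrac12x\cdot(\nabla V(x)+\nabla V(0)).$$
At a stationary point of $H+\psi$ it equals $H+s\psi'$. It is odd under the reflection exchanging $0$ and $x$, while $\eta$ and $\xi_0+\xi_1$ are even. So only the conditioning on $\sigma_1-\sigma_0$ affects it. As $N\to\infty$,
$${\rm Var}\,\Theta=N\big[2f(0)-2f(t)+3tf'(t)-tf'(0)-2t^2f''(t)\big]\to\tfrac56s^3,$$
$${\rm Cov}(\Theta,\sigma_1-\sigma_0)=-2\epsilon^{-2}t(a-c)\to-s^2,\qquad{\rm Var}(\sigma_1-\sigma_0)\to2s.$$
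The conditional law of $\Theta$ therefore tends to the Gaussian law with
$$\text{mean }-s(\sigma_1-\sigma_0)/2\quad\text{and variance }s^3/3.\tag{B.8}$$

**Lemma B3.** *Fix $L$, $M$ and a wall $\psi_1$, and let $\psi_R(s)=\psi_1(s/R)$. For the original field, consider the stationary points of $H+\psi_R$ with $s\ge R$ and $|H|\le M$. Their $\mathbb Q_m$-mean number on $\{|\sigma_0|\le L\}$ tends to zero as $N\to\infty$ and then $R\to\infty$.*

*Proof.* By (B.7) we may take $\limsup_N$ under the integral. The walls $\psi_R$, $R\ge1$, share one constant $C_0$. We can therefore use (B.1) with constants independent of $R$.

As $N\to\infty$ we have $Y/\epsilon\to-u$ with $u=s/2+2\delta$. Also $v=2+2Y+o(\epsilon)$, and $X\to-\psi_R'-(\sigma_0+\sigma_1)/2$. We keep the letter $X$ for this limit. The first term of (B.6) tends to $-u^3/12+uX/2$.

If $|H|\le M$, then $\Theta$ is at distance at least $s(|X|-C)$ from the mean in (B.8). Taking $\chi$ to be the indicator of this event gives $\limsup\|\chi\|\le Ce^{-3X^2/4s+C|X|}$. The total exponent is thus at most
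$$-\frac{s^3}{96}+\frac{sX}4-\frac{(\sigma_1-\sigma_0)^2+3X^2}{4s}+C(s^2+|X|+|\sigma_1|).$$

Since $\psi_R'\ge-C_0$, we have $\sigma_0-\sigma_1\ge2X-C$. Nine tenths of the quadratic term is then at least $63X_+^2/40s-C|X|$, and
$$\frac{sX}4-\frac{63X_+^2}{40s}\le\frac{s^3}{100}.$$
For large $s$ the exponent is therefore at most $-s^3/C-(X^2+\sigma_1^2)/Cs$. As $\Lambda\le C(s+|X|+|\sigma_1|)$, the integral over $s\ge R$ tends to zero. ∎

### B.4. Tightness

**Proposition B4.** *(i) Fix $L$, and consider pairs of distinct stationary points of $E$ whose marks both lie in $[-L,L]$. Their mean number is bounded in $N$. The mean number with separation $s>M$, or with absolute energy difference outside $[1/M,M]$, tends to zero as $N\to\infty$ and then $M\to\infty$.*

*(ii) With probability tending to one in the same limits, $E$ has at most $M$ stationary points, their indices are at most $M$, and all their energy differences lie in $[1/M,M]$ in absolute value.*

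*Proof.* (i) For $\mu_0=m$, the condition $s\ge C\omega$ implies $Y\le-w$. So Lemma B2(a), with $\omega$ large and fixed, handles large $s$. For bounded $s$ use (B.7), (B.8) and dominated convergence.

(ii) Let $\omega_0\le\omega\le\epsilon^{-3/4}$, and suppose that $E$ has a stationary point with $\omega^{3/2}\le|\sigma|\le3\omega^{3/2}$. The landscape $E_{1+\omega\epsilon}$ has a stationary point, almost surely a different one. Either its mark exceeds $\omega$ in absolute value, or the two points form a pair counted in Lemma B2. By Lemmas A1 and B2 this has probability at most $Ce^{-\sqrt\omega}$.

Sum over $\omega=2^jL^{2/3}\le\epsilon^{-3/4}$, $j\ge0$. For large $L$, marks with $L\le|\sigma|\le\epsilon^{-9/8}$ occur with probability at most $Ce^{-L^{1/3}}$. The mean number of larger marks tends to zero, by the Gaussian factor in (A.2).

So with high probability all marks lie in $[-L,L]$, and (i) applies. By (A.2)–(A.3), the mean number of such points with index at least $M$ is at most $C_L\,\mathbb E(n(L+C)-M)_+\le C_L/M$. ∎

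## Appendix C. Universality and convergence

### C.1. Deforming the field

For fixed $T\ge1$ and large $N$ define
$$V_T(x)=\tfrac12\sqrt{1-T\epsilon}\;x^{\sf T}\Omega x+G_T(\epsilon x).$$
This field is admissible, with profile $c_T=1-T\epsilon+T\epsilon e^{-t/T\epsilon}$. Its landscape is
$$E_T=\tfrac12x^{\sf T}Ax+G_T(\epsilon x),\qquad A=m+\sqrt{1-T\epsilon}\;\Omega.$$

Let $V^0$ and $V^1$ be $V$ and $V_T$ minus their affine Taylor parts at the origin. The array $J$ of second and third derivatives at the origin, in all dimensions, has the same law for both. Write
$$V^i=P[J]+\Pi_i[J]+S_i.$$
Here $P[J]$ is the Taylor polynomial and $\Pi_i[J]$ is the conditional mean of the remainder. Both are linear in $J$, and $S_i$ is independent of $J$. These fields are smooth in mean square, and so have smooth versions.

Take $J,J',S_0,S_1$ independent, with $J'$ a copy of $J$. For $0\le\theta\le\pi/2$ set
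$$V_\theta=P[J]+\cos\theta\,\big(\Pi_0[J\cos\theta+J'\sin\theta]+S_0\big)+\sin\theta\,\big(\Pi_1[J\sin\theta-J'\cos\theta]+S_1\big).$$
The two rotated arrays are independent. So, up to an affine function, $V_\theta$ is admissible with profile $f''\cos^2\theta+c_T\sin^2\theta$. Its Hessian at the origin and $\xi_0$ do not depend on $\theta$.

The endpoints of this family couple the landscapes $H^i=m|x|^2/2+V^i$. On the same space, let $\mathbb Q$ be $\mathbb Q_m$ restricted to a positive Hessian at the origin. By (A.2)–(A.3), its mass is bounded and $\sigma_0$ is tight under it.

**Lemma C1.** *For each fixed wall $\psi$, $d_B(H^0+\psi,H^1+\psi)\to0$ in $\mathbb Q$-measure as $N\to\infty$ and then $T\to\infty$.*

*Proof.* Let $\psi$ be defined on $[0,R)$, and take $T\ge R$. Then Case II applies for every $\theta$. A dot denotes $\partial_\theta$.

A fourth directional derivative of a field with profile $c$ has variance $105\,c''(0)/N^3$. Both Taylor remainders therefore have variance at most $Cs^4/T$. So ${\rm Var}\,\dot V(x)\le C/T$ for $s<R$.

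Since ${\rm Cov}(V_\theta(x),\xi_0)=ta$ and $\xi_0$ is fixed,
$${\rm Cov}(\dot V(x),\xi_0)=t\dot a=O(\epsilon^2/T).$$
Next take a great circle through $x$, centred at the origin, in a transverse direction $j$. The pair $(V_\theta,\dot V)$ is stationary along it. The second derivative of $V_\theta$ in arc length is $\partial_j^2V_\theta-m\eta$. Hence
$${\rm Cov}(\dot V(x),\xi_1-m\eta)=-{\rm Cov}(\partial_j\dot V,\partial_jV_\theta)=-\tfrac12\partial_\theta(2ta)=-t\dot a.$$
Adding the two identities gives the cancellation
$${\rm Cov}(\dot V(x),\ \xi_0+\xi_1-m\eta)=0.\tag{C.1}$$
The conditional mean of $\dot V(x)$ thus vanishes at $(\xi_0,\xi_1,\eta)=(l_0,l_1,-y)$.

Move to the actual conditioning as in Lemma B1. Regression on $\xi_0,\xi_1$ contributes $O(\Lambda/\sqrt T)$. By Cauchy–Schwarz, ${\rm Cov}(\dot V,\xi_1-\xi_0)=O(\epsilon^2/\sqrt T)$. By (C.1), the same bound holds for the covariance with the residual of $\eta$. In view of (B.4), that residual contributes $O(\Lambda^2/\sqrt T)$.

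So the weight $\chi=|\dot V(x)|$ has $\|\chi\|\le C\Lambda^2/\sqrt T$. Also $\dot V(0)=0$. Bound the maximum in Lemma A2 by the sum, and use (B.1) and (B.7):
$$\mathbb Q\big[d_B(H^0+\psi,H^1+\psi);\ |\sigma_0|\le L\big]\le C_{\psi,L}/\sqrt T.$$
Tightness of $\sigma_0$ completes the proof. ∎

### C.2. Removing the walls

Give $E_T$ the measure
$$d\mathbb P_T=m^{-N}\det A\;\mathbf 1_{A>0}\,d\mathbb P.$$
Put $m_T=m/\sqrt{1-T\epsilon}=1+(\delta+T/2+o(1))\epsilon$. Under $\mathbb P_T$, the matrix $A/\sqrt{1-T\epsilon}$ is distributed as the Hessian under $\mathbb Q_{m_T}$ restricted to index zero. The mass of $\mathbb P_T$ is thus a mean number of minima, and is at least one.

Apply (A.1) conditionally on $A$. It shows that $\mathbb Q$, restricted to $A>0$, describes $E_T$ seen from its local minima under $\mathbb P_T$.

**Proposition C2.** *The Prokhorov distance between the law of $\bar{\mathcal B}(E)$ and the law of $\bar{\mathcal B}(E_T)$ under normalized $\mathbb P_T$ tends to zero as $N\to\infty$ and then $T\to\infty$.*

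*Proof.* Call an event *negligible* if its $\mathbb Q$-mass vanishes as $N\to\infty$, $T\to\infty$ and $R\to\infty$, in this order. Let
$$\Gamma_i=\{H^i\ge0\},\qquad \Gamma_i^R=\{H^i\ge0\text{ on }s\le R\}.$$
On $\Gamma_1$ we have $A>0$ almost surely. So $\mathbb Q$ on $\Gamma_0$ describes $E$, and $\mathbb Q$ on $\Gamma_1$ describes $E_T$, each seen from its global minimizer. In particular $\mathbb Q(\Gamma_0)=1$ and $\mathbb Q(\Gamma_1)\ge1$.

**Step 1: these four events differ by negligible sets.** For $\rho>0$ let $\Gamma^*=\{H^0\ge-\rho\text{ on }s\le R/2\}$. Two minima of $E$ with this property either have separation $s>R/2$ or have energies within $\rho$. Use $n\le1+n(n-1)$, Proposition B4(i) and tightness of $\sigma_0$. They give $\mathbb Q(\Gamma^*)\le1+o(1)$ as $N\to\infty$, $\rho\to0$ and $R\to\infty$.

Clearly $\Gamma_0\subset\Gamma_0^R\subset\Gamma^*$ and $\Gamma_1\subset\Gamma_1^R$. Take a nonnegative wall $\psi$ on $[0,R)$ that vanishes on $[0,R/2]$. On $\Gamma_1^R$ we have $\min(H^1+\psi)=0$, so $\mathbb Q(\Gamma_1^R\setminus\Gamma^*)\to0$ by Lemma C1. Since both $\Gamma_i$ have mass at least one, Step 1 follows.

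Call a point *$R$-minimal* if it minimizes the landscape on the ball $s\le R$ around itself. The mean number of such points other than the global minimizer is at most $\mathbb Q(\Gamma_i^R\setminus\Gamma_i)$. So, off a negligible part of $\Gamma_i$, the origin is the only $R$-minimal point of $H^i$.

**Step 2: sublevel sets are localized.** Fix $M$. Choose a wall $\psi_1$ on $[0,10)$ with $\psi_1\ge-M-2$ and with equality on $[2,9]$.

On $\Gamma_0$, a negative minimum of $H^0+\psi_R$ would be attained at a point with $s\ge R$ and $0\le H^0\le M+2$. By Lemma B3 this is negligible. By Lemma C1 we may then also assume $\min(H^1+\psi_R)\ge-1$. Consequently $H^i\ge M+1$ on $2R\le s\le9R$, for $i=0,1$.

Suppose $H^i\le M$ somewhere in $s>9R$. The minimizer of $H^i$ over $s\ge9R$ is then $R$-minimal, because its ball lies in $s\ge4R$. Step 1 excludes this. So, off a negligible part of $\Gamma_0\cap\Gamma_1$,
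$$\{H^i\le M\}\subset\{s<2R\},\qquad i=0,1.$$

**Step 3: comparison.** Take a nonnegative wall that vanishes on $[0,2R]$. By Step 2, adding it changes no sublevel set of $H^i$ up to level $M$. Lemma C1 then shows that the $d_M$-distance between the barcodes of $H^0$ and $H^1$ tends to zero in measure on $\Gamma_0\cap\Gamma_1$. As $M$ is arbitrary, Step 1 completes the proof. ∎

### C.3. Removing the dependence on dimension

For a nonnegative sequence $b$ supported in $\{1,\dots,K\}$, put
$$H_b(z)=\tfrac12|z|^2+G_T(\sqrt{b_1}z_1,\dots,\sqrt{b_K}z_K).$$
Coordinates with $b_i=0$ do not affect the barcode. On the others, the substitution $u_i=\sqrt{b_i}z_i$ gives $\frac12\sum u_i^2/b_i+G_T(u)$.

**Lemma C3.** *If $\|b\|_{7/4},\|b'\|_{7/4}\le L$, then*
$$\mathbb E\,d\big(\bar{\mathcal B}(H_b),\bar{\mathcal B}(H_{b'})\big)\le C_{T,L}\|b-b'\|_2,$$
*with a constant independent of $K$.*

*Proof.* We first bound the mean number of stationary points. Discard the zero coordinates, and let $B={\rm diag}(1/b_i)$ and $\beta=\sum b_i$. By (A.1) the mean number is $\mathbb E|\det(B+\zeta+W)|/\det B$, where now $\zeta\sim N(0,T)$ and $W\sim{\rm GOE}(T)$.

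Apply (A.4) given $\zeta$, with $\kappa=T\beta$, and use $|1+z|\le\exp({\rm Re}\,z+C|z|^{7/4})$. The mean number is at most
$$C\,\mathbb E\Big[e^{\beta\zeta-T\beta^2/2}\,(1+g^4/T^2)\,e^{C_L|\zeta-T\beta+ig|^{7/4}}\Big].$$
The first factor shifts the mean of $\zeta$ to $T\beta$. The bound is therefore independent of $\beta$, and it is finite because $7/4<2$.

Now interpolate linearly from $b$ to $b'$, and add the constant $\frac12T^2\sum b_i$ to $H_b$. At a stationary point the velocity is
$$-\tfrac12\sum_i(b_i'-b_i)\big((\partial_iG_T)^2-T^2\big).$$
In (A.1) the $\partial_iG_T$ are independent $N(0,T^2)$ variables, independent of the Hessian. The mean sum of the absolute velocities is thus at most $C_{T,L}\|b-b'\|_2$.

Apply Lemma A2 on compact subintervals of $(0,1)$, and pass to the endpoints by stability. Subtracting the minima at most doubles the distance. ∎

By Lemma C3, the map $b\mapsto\bar{\mathcal B}(H_b)$ extends continuously, in probability, to all nonnegative $b\in\ell^{7/4}$.

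By (A.2) and isotropy of $G_T$, the barcode of $E_T$ under normalized $\mathbb P_T$ has the law of that of $H_{b^N}$, where
$$b_i^N=\frac{(1-T\epsilon)^{-1/2}}{\lambda_0^N-\lambda_i^N},\qquad 1\le i\le N.$$
Here the GOE law is reweighted by $\exp\big((\delta+T/2+o(1))\lambda_0^N-\epsilon(\lambda_0^N)^2/4\big)$. By (A.3) these weights are uniformly integrable. Summing (A.3) over dyadic intervals also gives
$$\mathbb E\sum_{\lambda_i^N<-S}|\lambda_i^N|^{-7/4}\le CS^{-1/4}.$$
Hence $b^N$ converges in distribution in $\ell^{7/4}$ to $b=((\lambda_0-\lambda_i)^{-1})_{i\ge1}$, under the reweighted Airy$_1$ law. The truncations of $b$ to $K$ coordinates also converge to $b$.

It follows that $\bar{\mathcal B}(E_T)$ as $N\to\infty$, and $\bar{\mathcal B}(H_{T,K})$ as $K\to\infty$, have the same limit law $\mathcal L_{\delta,T}$.

### C.4. Proofs of the main results

*Proof of Theorems 1 and 3.* By Proposition C2 and Section C.3, the $\limsup_N$ of the Prokhorov distance between the law of $\bar{\mathcal B}(E)$ and $\mathcal L_{\delta,T}$ tends to zero as $T\to\infty$. The laws $\mathcal L_{\delta,T}$ are therefore Cauchy. Since $\mathbb B$ is complete and separable, they converge to a law $\mathcal L_\delta$, and the law of $\bar{\mathcal B}(E)$ converges to it too. The function $f$ does not enter $\mathcal L_{\delta,T}$, so it does not enter $\mathcal L_\delta$.

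Let $\mathbb K_M$ be the set of barcodes with degrees at most $M$ whose finite endpoints lie in $[0,M]$ and are at least $1/M$ apart. This set is compact. On it, the labelled endpoints depend uniformly continuously on the barcode.

By Proposition B4, $\bar{\mathcal B}(E)\in\mathbb K_M$ with probability tending to one as $N\to\infty$ and then $M\to\infty$. By the portmanteau theorem, $\mathcal L_\delta(\mathbb K_M)\to1$. In a Skorokhod coupling the labelled endpoints therefore converge in probability. These endpoints are $\Xi_N$, and their limit defines $\Xi_\delta$. ∎

*Proof of Corollary 2.* Bounded convergence gives $q_k\to q_k(\delta)$. The limits sum to one, so the convergence holds in $\ell^1$. Theorem 1 allows any sequence with $N^{1/3}(m-1)\to\delta$, so a diagonal argument gives continuity in $\delta$.

By Proposition B4(i), the number of points with $|\sigma|\le L$ is bounded in $L^2$. By (A.2)–(A.3), the mean number of points of index $k$ with $|\sigma|>L$ is uniformly small for large $L$. Hence $\mathcal N_k$ is uniformly integrable, and (A.2) gives (3). In particular $\mathbb P(\mathsf N_k>0)>0$, so $q_k(\delta)>0$.

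The sum of (3) over $k$ is finite for $\delta>0$, by (A.3). It is infinite for $\delta\le0$, because $\lambda_k\to-\infty$. In that case $\langle\mathcal N_{\rm eq}\rangle\to\infty$ while each $\langle\mathcal N_k\rangle$ stays bounded, so $p_k\to0$ for each $k$. Since $(q_k)$ is tight, the total variation distance tends to one. ∎

## References

[1] Y. V. Fyodorov, *Phys. Rev. Lett.* **92** (2004) 240601.

[2] A. J. Bray and D. S. Dean, *Phys. Rev. Lett.* **98** (2007) 150201.

[3] Y. V. Fyodorov and I. Williams, *J. Stat. Phys.* **129** (2007) 1081.

[4] Y. V. Fyodorov and C. Nadal, *Phys. Rev. Lett.* **109** (2012) 167203.

[5] Y. V. Fyodorov, High-dimensional random fields and random matrix theory, arXiv:1307.2379.

[6] J. Grela and B. A. Khoruzhenko, Glass-like transition described by toppling of stability hierarchy, arXiv:2106.01245.

[7] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index, arXiv:2008.00690.

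[8] E. Subag, *Ann. Probab.* **45** (2017) 3385.

[9] Y. V. Fyodorov and P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, arXiv:1304.0024.

[10] P. Kivimae, Critical fluctuations for the spherical Sherrington–Kirkpatrick model in an external field, arXiv:1908.07512.

[11] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.

[12] A. Auffinger, G. Ben Arous and J. Černý, *Comm. Pure Appl. Math.* **66** (2013) 165.

[13] G. Ben Arous, P. Bourgade and B. McKenna, Landscape complexity beyond invariance and the elastic manifold, *Comm. Pure Appl. Math.* **77** (2024).

[14] D. Cohen-Steiner, H. Edelsbrunner and J. Harer, *Discrete Comput. Geom.* **37** (2007) 103; F. Chazal, V. de Silva, M. Glisse and S. Oudot, *The Structure and Stability of Persistence Modules* (Springer, 2016).

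[15] D. Cohen-Steiner, H. Edelsbrunner and D. Morozov, Vines and vineyards by updating persistence in linear time, *Proc. 22nd Symp. Comput. Geom.* (2006).

[16] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[17] J. Kim and D. Pollard, *Ann. Statist.* **18** (1990) 191.

[18] J. Ramírez, B. Rider and B. Virág, *J. Amer. Math. Soc.* **24** (2011) 919.

[19] M. Ledoux and B. Rider, Small deviations for beta ensembles, arXiv:0912.5040.

[20] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Section 4.2.

[21] F. Götze and A. Tikhomirov, The rate of convergence for spectra of GUE and LUE matrix ensembles, *Cent. Eur. J. Math.* **3** (2005) 666.

[22] P. J. Forrester and E. M. Rains, Interrelationships between orthogonal, unitary and symplectic matrix ensembles, *MSRI Publ.* **40** (2001) 171.

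[23] P. Desrosiers, Duality in random matrix ensembles for all $\beta$, arXiv:0801.3438.
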